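# The worst case of a self-regular predictor-corrector algorithm for linear optimization

Claude

*Autonomous unpublished manuscript*

**Abstract.** Peng, Terlaky and Zhao showed that their large-neighborhood predictor-corrector algorithm reduces the duality gap by a factor $e^{L}$ in $O(\sqrt n\,\log n\cdot L)$ iterations. We lower this bound to $O(\sqrt{n\log n}\,L)$ and prove that the new order is exact. For $1\le L\le c\sqrt n$, it is attained from the central path of a problem with four equality constraints. This holds for the authors' corrector step size and for all Armijo steps of bounded scaled length. We also show that no choice of corrector steps of bounded scaled length gives an $O(\sqrt nL)$ bound. On a second family of problems, from a nearly central starting point, every such choice needs $\Omega\big(\sqrt n\,(\log n)^{1/12}(\log\log n)^{-5/2}\big)$ iterations to halve the gap.

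**Key words.** Linear optimization, interior-point methods, self-regular proximity, predictor-corrector methods, iteration lower bounds

## 1 Introduction

We first fix some notation. Products, quotients and powers of vectors are taken componentwise, $\|\cdot\|$ is the Euclidean norm, and $v_{\min}$ is the smallest component of $v$. Logarithms are natural.

We study the linear optimization (LO) problem and its dual,
$$\min\{c^Tx: Ax=b,\ x\ge0\},\qquad \max\{b^Ty: A^Ty+s=c,\ s\ge0\},$$
where $x,s\in R^n$, $A$ has full row rank, and both problems are strictly feasible. Given a starting pair $(x^0,s^0)$ and an accuracy $\varepsilon$, we put $L=\log((x^0)^Ts^0/\varepsilon)$. From here on, $c$ and $C$ denote positive constants that may change from line to line. They depend only on the fixed parameters $\tau,\beta,\gamma,M$ of Section 2, and $n$ is always sufficiently large in terms of these parameters.

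The predictor-corrector method of Mizuno, Todd and Ye [4] takes $O(\sqrt nL)$ iterations in a small neighborhood of the central path. Peng, Terlaky and Zhao [7] carried this scheme over to a large neighborhood, using a self-regular direction [6] of barrier degree $\log n$ as the corrector. Their bound is $O(\sqrt n\log n\cdot L)$, and a logarithmic factor also appears in the related algorithms of [10]. Ai and Zhang [1] later reached $O(\sqrt nL)$ in a large neighborhood with a different direction. It is therefore natural to ask whether the logarithm in [7] belongs to the algorithm or only to its analysis.

The lower bounds known to us do not decide this. Todd and Ye [12] showed that a class of long-step methods can need $\Omega(n^{1/3})$ iterations for a constant reduction of the gap. Building on the redundant Klee–Minty cubes of Deza, Nematollahi and Terlaky [3], Mut and Terlaky [5] obtained $n^{1/2-\epsilon}$ for a variant of the Mizuno–Todd–Ye method. The exponential bounds of [2] require exponentially large $L$. None of these bounds grows faster than $\sqrt nL$.

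We prove three results about the algorithm of [7].

1. For every choice of corrector step sizes that the algorithm accepts, it stops after $O(\sqrt{n\log n}\,L)$ iterations when $L\ge1$ (Theorem 3.2).
2. With the step size of [7], or with any Armijo steps of bounded scaled length, it can need $\Omega(\sqrt{n\log n}\,L)$ iterations from a central starting point, for all $1\le L\le c\sqrt n$ (Theorem 3.4).
3. There are problems and nearly central starting points for which every sequence of accepted corrector steps of bounded scaled length needs $\Omega(\sqrt n(\log n)^{1/12}(\log\log n)^{-5/2})$ iterations to halve the gap (Theorem 4.3).

Thus the main complexity theorem of [7] can be improved by a factor of order $\sqrt{\log n}$ and no more. A power of $\log n$ remains even if the bounded steps are chosen with full knowledge of the problem.

Our examples use two known devices: steering the central path by repeating a constraint, as in [3, 5], and approximating a conic by a polygon, as in Powell's examples for Karmarkar's method [8]. The new element is an account of the centrality that individual coordinates lose in predictor steps and regain in corrector steps. In the first example, two fixed coordinates keep losing it. In the second, the longest predictor step repeatedly brings a queue of coordinates to the boundary of the neighborhood, and the corrector can serve them only one at a time.

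Section 2 recalls the algorithm and collects properties of its steps. Section 3 proves the first two results and Section 4 the third. Section 5 lists what remains open.

## 2 The neighborhood and the algorithm

This section has two parts. The first describes the algorithm and the classes of step sizes. The second studies how the complementarity products change along a run.

### 2.1 The algorithm

Fix $\tau>2$ and $\beta>0$, and put
$$q=\log n,\qquad \omega=e^{-2\tau},\qquad \theta=\exp\Big(-\frac{(2\tau-2)q}{q+2}\Big).$$
Then $e^{2-2\tau}\le\theta<1/e$ and $\theta^{q/2}n^\tau=n/\theta$. For a strictly feasible pair define
$$\mu=\frac{x^Ts}{n},\qquad w=\frac{xs}{\mu},\qquad v=\sqrt{w/\theta},\qquad B=\sum_i w_i^{-q/2}.$$
We call the $w_i$ *weights*. The neighborhood of [7] is $\mathcal N=\{B\le n^\tau\}$. The proximity function and the norm of its gradient are
$$\Psi(v)=\sum_i\psi(v_i),\qquad \psi(t)=\frac{t^2-1}{2}+\frac{t^{-q}-1}{q},\qquad \sigma=\|v-v^{-q-1}\|.$$
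All search directions satisfy $A\Delta x=0$ and $A^T\Delta y+\Delta s=0$.

**Algorithm 2.1** ([7, Algorithm 3.1]). Start in $\mathcal N$ and repeat the following two steps while $x^Ts\ge\varepsilon$.

*Corrector.* Solve $s\Delta x+x\Delta s=\theta\mu(v^{-q}-v^2)$. Take a strictly feasible step of size $\alpha>0$ for which $\tilde v=\sqrt{(x+\alpha\Delta x)(s+\alpha\Delta s)/(\theta\mu)}$ satisfies
$$\Psi(\tilde v)\le\Psi(v)-\frac\beta q\max\{\sigma,\tilde v_{\min}^{-q-1}\}.\tag{1}$$

*Predictor.* At the new point solve $s\Delta x+x\Delta s=-xs$. Take the largest step $\lambda\in(0,1]$ that stays in $\mathcal N$, with $\lambda=1$ if all smaller steps do.

In [7] the constant in (1) is called $\theta_3(\tau)/2$. It is bounded below independently of $n$, so every run of the original algorithm is a run of Algorithm 2.1 for a fixed $\beta$.

**Lemma 2.2.** *Let $\Psi^*=(n/2+n/q)(1/\theta-1)$. On $\mathcal N$ we have $w_{\min}\ge\omega$, $\sigma\ge c\sqrt n$ and $\Psi(v)\le\Psi^*$. If $B\ge n^\tau$, then $\Psi(\sqrt{w/t})\ge\Psi^*$ for all $t>0$.*

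**Proof.** The first bound follows from $w_i^{-q/2}\le n^\tau$. Next, $\sigma^2\ge\|v-v^{-1}\|^2\ge n(1/\theta-2)$. Finally,
$$\Psi(\sqrt{w/t})=\frac n{2t}-\frac n2+\frac{t^{q/2}B-n}{q}$$
is increasing in $B$. For $B=n^\tau$ its minimum over $t$ is $\Psi^*$, attained at $t=\theta$. □

A *step* is either a corrector or a predictor, and a superscript $+$ marks values at its end. Write $s^+=s(1+\xi)$ and $x^+=x(1+\zeta)$. The *scaled length* of a corrector is $a=\alpha\sigma$. Since $\Delta x^T\Delta s=0$, a corrector satisfies
$$\xi_i+\zeta_i=\alpha(v_i^{-q-2}-1),\qquad \sum_i v_i^2(\xi_i^2+\zeta_i^2)=a^2,\qquad \frac{\mu^+}{\mu}=1-\alpha(1-Bn^{-\tau}).\tag{2}$$
A predictor satisfies $\mu^+=(1-\lambda)\mu$ and
$$\xi_i+\zeta_i=-\lambda,\qquad \sum_i w_i(\xi_i^2+\zeta_i^2)=n\lambda^2,\qquad w_i^+=w_i\Big(1+\frac{\xi_i\zeta_i}{1-\lambda}\Big).\tag{3}$$

By (1) and Lemma 2.2, a corrector ends with $B<n^\tau$. Along a predictor, $w^+$ is affine in $\lambda^2/(1-\lambda)$, and $B$ is convex in $w^+$. So the step sizes that stay in $\mathcal N$ form an interval, and a predictor with $\lambda<1$ ends with $B=n^\tau$. By (2), no corrector increases the gap, and every corrector after the first leaves it unchanged.

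We consider two conditions on the correctors, with fixed $M>0$ and $\gamma\in(0,1/2)$:
$$a\le M,\tag{4}$$
$$\Psi(\tilde v)\le\Psi(v)-\gamma\alpha\sigma^2.\tag{5}$$
Steps satisfying (4) are called *bounded*. The derivative of $\Psi(\tilde v)$ at $\alpha=0$ is $-\sigma^2/2$, so (5) is Armijo's condition. The step sizes of [7] satisfy both, as the next lemma shows.

**Lemma 2.3.** *Let $0<a_0\le1/50$. At any point of $\mathcal N$, the step $\alpha=a_0/(q\sigma)$ is strictly feasible. It satisfies (4), satisfies (5) with $\gamma=1/4$, and satisfies (1) with $\beta=a_0/5$.*

**Proof.** We have $v_{\min}\ge\sqrt{\omega/\theta}\ge1/3$ and $v_{\min}^{-q-1}\le\sigma+1$. By (2), all components of $v(1+\xi)$ and $v(1+\zeta)$ are at least $v_{\min}-a_0/q>0$. For $t\ge v_{\min}-a_0/q$ we get $t^{-q-1}\le1.1\sigma$ and $\psi''(t)\le4q\sigma$. The inequality $2\psi(\sqrt{t_1t_2})\le\psi(t_1)+\psi(t_2)$ and Taylor's formula now give
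$$\Psi(\tilde v)\le\Psi(v)-(\tfrac12-a_0)\alpha\sigma^2.$$
Since $\tilde v_{\min}^{-q-1}\le1.1\sigma$, all claims follow. □

The step (27) of [7] has this form with $a_0=\theta_2(\tau)<1/50$. It passes the original test because $\theta_3(\tau)/2\le\theta_2(\tau)/5$. The lemma also covers the value $a_0=\theta_3(\tau)$ stated in [7, Theorem 3.5].

### 2.2 Properties of bounded steps

The *trajectory* of a run is the polygonal path formed by its steps. Put $W=3(1+M)^2$. A strictly feasible point is *balanced* if $\omega/2\le w_i\le W$ for all $i$. An initial piece of the trajectory may end with a truncated predictor, for which (3) still holds.

**Lemma 2.4.** *Every corrector has $a\ge\beta/q$. Suppose that (4) holds and all initial weights are at most $2$. If the predictors in an initial piece of the trajectory satisfy $\lambda\le1/2$ and $\sum\lambda^2\le1/2$, then all points of that piece are balanced.*

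**Proof.** The number $\tilde v_i$ lies between $v_i(1+\xi_i)$ and $v_i(1+\zeta_i)$, so $\|\tilde v-v\|\le a$. Convexity gives $\Psi(\tilde v)\ge\Psi(v)-\sigma a$, and (1) yields $a\ge\beta/q$.

Along a corrector, $\tilde v_i$ is concave in the step size, so it is at least the smaller of its end values. By the arithmetic-geometric mean inequality it is at most $\max\{v_i,1+M/2\}$. Only the first corrector changes the gap, and it does so by a factor $1-O(n^{-1/2})$. A predictor stays in $\mathcal N$. By (3), it multiplies a weight by at most $1+\lambda^2/(4-4\lambda)\le e^{\lambda^2/2}$. These facts give both bounds on the weights. □

We index $\alpha_k,a_k,\lambda_k$ by the iteration number. Let $V=-\sum_i\log w_i\ge0$ be the centrality term of the Tanabe–Todd–Ye potential [11], and let $V_0$ be its initial value.

**Lemma 2.5.** *Consider a piece as in Lemma 2.4. In each of its steps, $1+\xi_i$ and $1+\zeta_i$ lie in $[c,C]$, and*
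$$\rho_i-C(\xi_i^2+\zeta_i^2)\le\log\frac{w_i^+}{w_i}\le\rho_i-c(\xi_i^2+\zeta_i^2),\tag{6}$$
*where $\rho_i=\xi_i+\zeta_i-\log(\mu^+/\mu)$. In a predictor, $0\le\rho_i\le\lambda^2$. In a corrector, $|\rho_i|\le Ca$ and $|\rho_i|\le\alpha(v_i^{-q-2}+3)$. Moreover,*
$$n\sum_{k\ge2}\alpha_k\le V_0+C\sum_k a_k^2+Cn\sum_k\lambda_k^2.\tag{7}$$

**Proof.** By (2)–(4), the positive numbers $1+\xi_i$ and $1+\zeta_i$ are bounded above. Their product is bounded below, since both ends of the step are balanced. So they lie in $[c,C]$. On this range $t-\log(1+t)$ is comparable to $t^2$, which proves (6). The bounds on $\rho_i$ follow from (2) and (3).

In a corrector after the first, the mean of $v^{-q}$ is $1/\theta>2$. The power mean inequality gives $\sum_i v_i^{-q-2}\ge2n$, so $\sum_i\rho_i\ge n\alpha$. In the first corrector,
$$\sum_i\rho_i\ge\alpha\Big(\sum_i v_i^{-q-2}-\theta\sum_i v_i^{-q}\Big)\ge0$$
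by Chebyshev's sum inequality, because $v^2$ has mean $1/\theta$. Sum the left inequality of (6) over all coordinates and steps, and use $V\ge0$. This gives (7). □

## 3 The exact complexity of the algorithm

We first improve the estimate of the predictor step. We then construct a problem with four dual variables and show that it attains the improved bound.

### 3.1 The predictor step and the upper bound

The key is to rescale the target by $1-\lambda$ during the predictor, as is done in [4] and in the local analysis of [7]. The following lemma also locates the coordinates that stop a predictor, which we shall need in Section 4.

**Lemma 3.1.** *Consider an iteration with $\lambda\le1/2$. Let $\sigma,\tilde v$ belong to its corrector and $\xi,\zeta$ to its predictor. Put $\hat v=\tilde v\sqrt{1+\xi\zeta/(1-\lambda)}$ and $c_0=\min\{1/2,\beta/4\}$. For every index set $I$,*
$$\sum_{i\notin I}|\xi_i\zeta_i|\le\frac{c_0}{q}\quad\Longrightarrow\quad\sum_{i\in I}\hat v_i^{-q}\ge\frac{\beta\sigma}{2}.$$

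**Proof.** Let $\Gamma=\max\{\sigma,\tilde v_{\min}^{-q-1}\}$, so that $\tilde v_i^{-q}\le\Gamma$ for all $i$. The vector $\hat v^2$ is proportional to the final weights, and these have $B=n^\tau$. Lemma 2.2 gives $\Psi(\hat v)\ge\Psi^*\ge\Psi(v)$. Since $\|\hat v\|=\|\tilde v\|$, inequality (1) implies
$$\sum_i(\hat v_i^{-q}-\tilde v_i^{-q})\ge\beta\Gamma.$$
For $i\notin I$, Bernoulli's inequality gives
$$\hat v_i^{-q}\le\frac{\tilde v_i^{-q}}{1-q|\xi_i\zeta_i|}\le\tilde v_i^{-q}+2q\Gamma|\xi_i\zeta_i|.$$
These indices therefore contribute at most $\beta\Gamma/2$ to the sum. □

**Theorem 3.2.** *For $L\ge1$, Algorithm 2.1 stops after at most $C\sqrt{n\log n}\,L$ iterations. Conditions (4) and (5) are not needed.*

**Proof.** Suppose $\lambda\le1/2$. Lemma 3.1 with $I=\emptyset$, together with (3), gives
$$\frac{c_0}q<\sum_i|\xi_i\zeta_i|\le\frac{n\lambda^2}{2\omega}.$$
So every predictor has $\lambda\ge c/\sqrt{nq}$, and no corrector increases the gap. □

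### 3.2 A problem with four dual variables

We write our examples in dual form, as the minimization of a linear function $f$ subject to $n$ inequalities. The slacks are $s$ and the multipliers are $x$.

Let $\Lambda$ be a large constant, chosen below in terms of $\tau$ and $M$. Put
$$h=\sqrt{\Lambda/n},\qquad J=\lfloor h^{-2}\rfloor,\qquad t_j=e^{-jh},\qquad N=n-J-3\ge n/2.$$
The problem is
$$\begin{aligned}
\min\quad&f=y_0+y_1+y_2\\
\text{s.t.}\quad&z\ge0&&(N\text{ copies}),\\
&y_{j\bmod3}\ge2t_jz-t_j^2&&(0\le j\le J),\\
&(1+4h^2)y_0\ge y_i&&(i=1,2).
\end{aligned}\tag{8}$$
We call the last two constraints the *gauges* and denote their slacks and multipliers by $s^{(i)}$ and $x^{(i)}$. The tangent constraint with index $j$ has multiplier $x_j$ and slack
$$s_j=y_{j\bmod3}-z^2+(z-t_j)^2.$$
With $X_i=\sum_{j\equiv i}x_j$, where congruences are modulo $3$, the equations belonging to $y_0,y_1,y_2$ are
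$$X_0+(1+4h^2)(x^{(1)}+x^{(2)})=1,\qquad X_i-x^{(i)}=1\quad(i=1,2).\tag{9}$$
The equation for $z$ says that the multipliers of the $N$ copies sum to $\sum_j2t_jx_j$. So both problems are strictly feasible, and $A$ has rank four.

**Lemma 3.3.** *If $\Lambda$ is large enough, then at every balanced point of (8) with $e^{-1/h}\le x^Ts\le1$, the predictor direction satisfies*
$$G:=\max_{i=1,2}\frac{|\Delta s^{(i)}|}{s^{(i)}}\ge c\sqrt n.$$

**Proof.** Until the last line, all constants are independent of $\Lambda$.

*The size of $z$.* Any other dual feasible point satisfies $x^Ts'=n\mu+f'-f$. Take $z'=8z/\omega$ and $y_i'=z'^2$. The $N$ copies alone give $x^Ts'\ge2n\mu$. Also $f\ge-3t_{J-2}^2\ge-12e^{-2/h}$. As $n\mu\ge e^{-1/h}$, it follows that $n\mu\le Cz^2$. In particular $z\ge ce^{-1/(2h)}$, which is much larger than $t_J$.

Taking the origin as the other point gives $n\mu\ge f$. Let $\bar z=\min\{z,1\}$. Each residue class has a knot $t_j\in[\bar z/2,\bar z]$, so $f\ge3\bar z^2/2$. Hence $z\le0.82$ and $z^2\le n\mu\le Cz^2$. In terms of the local mesh size $d=hz$, this reads
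$$d^2/\Lambda\le\mu\le Cd^2/\Lambda.\tag{10}$$

*The slacks.* Choose $r$ with $t_{r+1}<z\le t_r$. Call the indices $r-1,\dots,r+2$ *near* and the others *far*. A far index $j$ has $|z-t_j|\ge d$, and some near $j'\equiv j$ has $|z-t_{j'}|\le0.6|z-t_j|$. Thus $s_j\ge s_j-s_{j'}\ge(z-t_j)^2/2$. The knots in $[z/2,2z]$ are at least $d/3$ apart, and there are at most $2h^{-2}$ other knots. Therefore
$$\sum_{\rm far}|z-t_j|^{-2}\le Cd^{-2},\qquad\sum_{\rm far}|z-t_j|^{-3}\le Cd^{-3}.\tag{11}$$
In particular, the far multipliers sum to at most $C/\Lambda\le1/4$.

Consequently, if $X_i\ge1/2$, then some near $j\equiv i$ has $x_j\ge1/8$. This index has $s_j\le C\mu$, so $y_i\le z^2+C\mu$. By (9), this applies to $i=1,2$. Each class has a knot within $(1.5+o(1))d$ of $z$, so all three $y_i$ are at least $z^2-2.3d^2$. For large $\Lambda$ we obtain $s^{(i)}\ge d^2$ and $x^{(i)}\le C/\Lambda$. Then (9) puts all three $X_i$ in $[1/2,2]$. So the preceding argument also applies to $i=0$, and
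$$d^2\le s^{(i)}\le7d^2.\tag{12}$$

*An upper bound on $|\Delta f|$.* Write $\chi=\Delta s/s$, so that $\Delta x=-x(1+\chi)$. The homogeneous version of (9) gives
$$\Big|\sum_{j\equiv i}\frac{x_j}{s_j}(\Delta y_i-2t_j\Delta z)\Big|\le C(1+G)\qquad(i=0,1,2).$$
Here $\sum_{j\equiv i}x_j/s_j\ge c/\mu$, because some $x_j\ge1/8$. Let $\bar t_i$ be the mean of the knots of class $i$ with coefficients $x_j/s_j$. Then
$$|\Delta y_i-2\bar t_i\Delta z|\le C\mu(1+G).\tag{13}$$

By (10) and (11), the far knots shift each mean by at most $C\mu^2d^{-3}\le Cd/\Lambda^2$. Hence all $\bar t_i\le2z$. Moreover, the means of the classes of $r$ and $r+1$ are within $d/10$ of $t_r$ and $t_{r+1}$, respectively. So $|\bar t_0-\bar t_i|\ge d/3$ for some $i\in\{1,2\}$.

For this $i$, insert (13) in $\Delta s^{(i)}=(1+4h^2)\Delta y_0-\Delta y_i$. Since $4h^2\bar t_0=o(d)$, and $|\Delta s^{(i)}|\le7d^2G$ by (12), we get $|\Delta z|\le Cd(1+G)$. A second use of (13) gives
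$$|\Delta f|\le Chz^2(1+G).\tag{14}$$

*A lower bound on $|\Delta f|$.* Consider any dual direction, with objective change $\Delta f'$ and relative slack changes $\chi'$. From $x^T\Delta s'=\Delta f'$ and $\Delta x^T\Delta s'=0$ we get $\Delta f'=-\mu\sum_iw_i\chi_i\chi_i'$. In particular $|\Delta f|=\mu\sum_iw_i\chi_i^2$, so the Cauchy–Schwarz inequality gives
$$|\Delta f|\ge\frac{(\Delta f')^2}{\mu\sum_iw_i\chi_i'^2}.$$
Take $\Delta z'=z$ and $\Delta y_i'=2z^2$. Then $\Delta f'=6z^2$ and $\Delta s_j'=2z(z-t_j)$. The copies of $z\ge0$ and the gauges have $|\chi'|\le8$. The far indices contribute at most $Ch^{-2}$ to $\|\chi'\|^2$, by (11). A near index has $s_j\ge c\mu$, since $x_j\le2$, so $|\chi_j'|\le C\Lambda/h$. Thus $\|\chi'\|^2\le C\Lambda n$ and $|\Delta f|\ge cz^2/\Lambda$.

Comparison with (14) yields $1+G\ge c/(\Lambda h)$. With $\Lambda$ fixed, this proves the lemma. □

### 3.3 The lower bound

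By Lemma 3.3 and (6), a predictor of size $\lambda$ costs the gauges an amount of order $n\lambda^2$ in logarithmic weight. The correctors must make up this loss.

**Theorem 3.4.** *Start Algorithm 2.1 at the central point of (8) with $x^Ts=1$. Let $1\le L\le c_1\sqrt n$, where $c_1>0$ is a sufficiently small constant, and suppose that (4) holds. Then the number $K$ of iterations satisfies*
$$K\Big(1+\sum_{k=1}^Ka_k\Big)\ge cnL^2.\tag{15}$$
*If (5) also holds, as it does for the step size of [7], then*
$$K\ge c\sqrt{n\log n}\,L.$$

**Proof.** We first show by induction that the trajectory is balanced. Suppose a predictor starts at a balanced point. The gap there is at least $(1-o(1))e^{-L}\ge e^{-1/h}$, so Lemma 3.3 applies. Feasibility and (3) force $|\xi_i|\le1$, whence $\lambda\le1/G\le C/\sqrt n$. The earlier predictor steps sum to at most $L$. So, including the present step, $\sum\lambda^2\le C(L+1)/\sqrt n\le1/2$. Lemma 2.4 continues the induction.

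Put $E=n\sum_k\lambda_k^2$ and $S=1+\sum_ka_k$. Sum the right inequality of (6) over both gauges and all steps. Their weights stay in $[\omega/2,W]$, so Lemma 3.3 gives
$$cE\le C+2\sum_k\lambda_k^2+C\sum_ka_k.$$
Hence $E\le CS$. On the other hand, reducing the gap by the factor $e^L$ requires
$$L\le3\sum_k\lambda_k\le3\sqrt{KE/n}.$$
This proves (15). With (4), it also gives $K\ge c\sqrt n\ge q$.

Now assume (5). For $k\ge2$ the corrector preserves $\|v\|^2$, so it can lower $\Psi$ by at most $q^{-1}\sum_iv_i^{-q}=n/(\theta q)$. Thus $\gamma\alpha_k\sigma^2\le n/(\theta q)$, which means $a_k^2\le Cn\alpha_k/q$. Since $V_0=0$, inequality (7) gives
$$\sum_{k\ge2}a_k^2\le\frac Cq\Big(1+E+\sum_{k\ge2}a_k^2\Big).$$
Therefore $\sum_{k\ge2}a_k^2\le CS/q$. By the Cauchy–Schwarz inequality, $S\le1+M+C\sqrt{KS/q}$. As $K\ge q$, this yields $S\le CK/q$, and (15) becomes $K^2\ge cnqL^2$. □

## 4 Arbitrary bounded corrector steps

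Inequality (15) leaves open whether correctors of constant scaled length could give an $O(\sqrt nL)$ bound. We now rule this out. The first subsection describes the problem, the second estimates a single step, and the third counts the steps.

### 4.1 The problem

Put
$$R=\lceil q^{1/3}\rceil,\qquad m=\lceil q^{5/6}\rceil,\qquad D=\lceil\log q\rceil,\qquad \ell=\frac{16\log q}{q},$$
$$\kappa=\frac{q^{-2/3}}{\log q},\qquad\eta=\frac{\kappa}{\log q},\qquad H=\sqrt{\frac m{\eta n}}.$$
With these choices $nH^2\le q^2$, and
$$m\ell,\quad \eta R^2,\quad \eta/\kappa,\quad m\eta^2,\quad qR\kappa^2\quad\text{all tend to }0.\tag{16}$$
Define two interlaced sets of knots,
$$\mathcal T=\{0,-3\}\cup\{-1-j/R:0\le j\le R\},\qquad \mathcal U=\{-1-(j-\tfrac12)/R:1\le j\le R\}.$$

There is one *cell* for each integer $g$ with $5gH\in[1/2,3]$. The cell is *loaded* if $D$ divides $g$. It has two variables $y_g,y_g'$ of its own, and it depends on a common variable $z$ through $u_g=z/H-5g$. Its constraints are
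$$\begin{aligned}
&(\mathrm Q)&y_g&\ge0&&(m\text{ copies if the cell is loaded, otherwise one}),\\
&(\mathrm P)&y_g&\ge u_g,\\
&(\mathrm T)&y_g'&\ge2tu_g-t^2&&(t\in\mathcal T),\\
&(\mathrm U)&y_g+y_g'&\ge2tu_g-t^2&&(t\in\mathcal U).
\end{aligned}$$
The cells have $O(m/H)=O(q\sqrt n)$ constraints in all. We add $N$ copies of $z\ge0$ to bring the total to $n$, and minimize
$$f=100z+H^2\sum_g(y_g+2y_g').\tag{17}$$

For cell constraints we use the normalized multipliers $\bar x=x/H^2$. Let $X_Q,X_P,X_T,X_U$ be their sums by type within a cell, and let $Z$ be the sum of the multipliers of the copies of $z\ge0$. The system $Ax=b$ reads
$$X_Q+X_P+X_U=1,\qquad X_T+X_U=2,\qquad Z=100+H\sum_gF_g,\tag{18}$$
where $F_g=X_P+\sum_{t\in\mathcal T\cup\mathcal U}2t\bar x_t\in[-12,1]$. It follows that $93\le Z\le101$. Both problems are strictly feasible, and $A$ has full row rank.

Every positive vector of products $xs$ is attained by a strictly feasible pair [9]. We start at the pair with gap $200$ and the following weights. The $m$ copies of (Q) in a loaded cell have weights $e^{2j\ell}$, $j=1,\dots,m$. All other cell constraints have weight $1$. The copies of $z\ge0$ have a common weight, chosen to make the mean weight $1$. By (16), all weights are $1+o(1)$. So this point lies in $\mathcal N$, and $V_0\le Cm/H$.

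Call a point *regular* if it is balanced and its gap lies in $[100,200]$. At a regular point $Zz=(1-o(1))x^Ts$, so $0.98\le z\le2.16$. Moreover, $z\ge1.97$ when the gap is $200$, and $z\le1.08$ when it is $100$. Every cell constraint satisfies
$$\bar x_is_i\le C\eta/m.\tag{19}$$

**Lemma 4.1.** *At a regular point, each cell satisfies, with $u=u_g$,*
$$y_g'=\max_{t\in\mathcal T}(2tu-t^2)+O(\eta),\qquad y_g=\max\{0,\,u,\,\operatorname{dist}(u,\mathcal T)^2-\operatorname{dist}(u,\mathcal U)^2\}+O(\eta).$$
*Along any path of regular points on which $u_g$ crosses $[-2,-1]$, the function $\log y_g$ is not monotone and has total variation at least $R$.*

**Proof.** By (18), $X_T\ge1$. There are at most $m$ constraints of type (T), so by (19) one of them has slack $O(\eta)$. Likewise, one of the at most $3m$ constraints of types (Q), (P), (U) has slack $O(\eta)$. Since $2tu-t^2=u^2-(u-t)^2$, both formulas follow.

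In particular, $y_g=O(\eta)$ at $u=-1-j/R$, whereas $y_g=1/(4R^2)+O(\eta)$ at the interlacing points $u\in\mathcal U$. The last claim follows from $\eta R^2\to0$. □

### 4.2 Estimates for a single step

For a step, put
$$\delta=|z^+-z|/H+\eta,\qquad\nu_i=\min\{|\xi_i|,|\zeta_i|\}.$$

**Lemma 4.2.** *Consider a step consisting of regular points, and let $u$ be the value of $u_g$ at its start.*

*(a) We have $|z^+-z|\le6H$. If the step is a predictor, then $\lambda\le CHq$.*

*(b) If $u_g\ge0$ at both ends, the constraints (T) and (U) of cell $g$ have $\nu_i\le C\delta/(1+u)$. If $u_g\ge1$ at both ends, this holds for all constraints of the cell.*

*(c) If the step is a predictor and $u_g\le-3$ at both ends, then the sum of $\nu_i^2$ over the cell is at most $CR\delta^2/u^2$.*

**Proof.** If $|z^+-z|>6H$, then some $u_g$ crosses $[-2,-1]$. This contradicts Lemma 4.1, since $y_g$ is affine along a step. So the values of $1+|u_g|$ at the two ends are comparable. The two maxima in Lemma 4.1 are Lipschitz in $u$ with an absolute constant. Hence every cell slack changes by at most $C\delta$.

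For (b), the constraints (T) with $t\ne0$ and the constraints (U) have slack at least $1+u_g$. This bounds their $\xi_i$. By (19), their normalized multipliers sum to $O(\eta/(1+u))$ at both ends. By (18), the normalized multiplier for $t=0$ is then $2+O(\eta/(1+u))$, which bounds its $\zeta_i$. If $u_g\ge1$, the constraints (Q) have slack at least $u_g$ and are treated like (U). It follows that $X_P=1+O(\eta/u)$, which bounds $\zeta_i$ for (P). Also $F_g=1+O(\eta/u)$.

For (c), the $O(R)$ constraints other than (Q) and the tangent at $t=-3$ have slack at least $|u_g|/3$. They have $|\xi_i|\le C\delta/|u|$, and their normalized multipliers sum to $O(R\eta/(m|u|))$. Up to an error of this order, $X_Q=1$, the normalized multiplier for $t=-3$ is $2$, and $F_g=-12$. In a predictor, all copies of (Q) have the same $\zeta_i$. So they and the tangent at $-3$ contribute at most $Cm(R\eta/m)^2/u^2\le CR\delta^2/u^2$.

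It remains to bound $\lambda$. The estimates of $F_g$ apply at both ends for all but $O(1)$ cells. Hence $|Z^+-Z|\le CH(1+\eta\log n)$. In a predictor, $Z^+/Z=1-\lambda-(z^+-z)/z$, and the bound follows. □

### 4.3 The lower bound

**Theorem 4.3.** *On problem (17), from the starting point described above, every run of Algorithm 2.1 that satisfies (4) needs at least*
$$c\sqrt n\,\frac{(\log n)^{1/12}}{(\log\log n)^{5/2}}$$
*iterations to halve the duality gap.*

**Proof.** Cut the trajectory where the gap reaches $100$, and let $K$ be the number of iterations begun. Every predictor in this piece has $\lambda\le1/2$, and $\sum\lambda_k\le\log2$. By Lemma 2.4, all its points are regular. We may assume $K\le m/H$, because $m/H$ exceeds the claimed bound.

*Step 1: global estimates.* Lemma 4.2(a) gives $n\sum\lambda_k^2\le CnHq\le Cq^3/H$. From (7) and $\alpha_1\le C/\sqrt n$ we obtain
$$n\sum_{k\ge2}\alpha_k\le Cq^3/H,\qquad\sum_k(\alpha_k+\lambda_k^2)\le n^{-1/3}.\tag{20}$$
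Apply (2) and (3) to the $N$ copies of $z\ge0$. This gives $|z^+-z|\le C/\sqrt n$ in a corrector and $|z^+-z|\le C\lambda$ in a predictor. Using also $|z^+-z|\le6H$, we find
$$\sum_{\rm steps}\delta^2\le\frac CH\sum_k\lambda_k+CK\Big(\frac\eta m+\eta^2\Big)\le\frac CH.\tag{21}$$

If $w_i\ge1/2$ at the start of a corrector, then $v_i\ge1$, so $|\xi_i+\zeta_i|\le\alpha$ and $|\rho_i|\le4\alpha$. In every step, $\xi_i^2+\zeta_i^2\le3\nu_i^2+2(\xi_i+\zeta_i)^2$. Induction with (6) and (20) therefore proves the following statement.

**(F)** *If $\sum\nu_i^2=o(1)$ over an initial sequence of steps, then $w_i\ge1/2$ at the end of each of them.*

The copies of $z\ge0$ keep equal weights by symmetry. Their common weight is $1+o(1)$, since the other weights sum to $o(n)$.

*Step 2: good cells.* There are at least $c/(DH)$ loaded cells with $5gH\in[1.2,1.8]$. The *window* of such a cell begins with the first step that ends with $u_g\le D$. It finishes with the first step that ends with $u_g\le-3$. Consecutive loaded cells are $5D$ apart in the coordinate $u$. By Lemma 4.2(a), the windows are disjoint and contain neither the first nor the last step.

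Put
$$S_g=\sum_{\rm steps}\frac{\delta^2}{(D+|u_g|)^2},$$
where the sum runs over the whole piece and $u_g$ is taken at the start of each step. By (21), the sum of $S_g$ over these cells is at most $C/(HD^2)$. By Markov's inequality and (20), at least half of them satisfy
$$S_g\le C/D=o(1),\qquad n\sum_{\text{window of }g}\alpha_k\le q^4.\tag{22}$$
Call these cells *good*. We shall show that the window of a good cell has at least $cR/\sqrt\ell$ steps. Since $R/\sqrt\ell\le m$, we may fix a good cell $g$ whose window has fewer than $m$ steps.

By Lemma 4.2(b), (22) and (F), all constraints of cell $g$ have weight at least $1/2$ until its window begins. Every loaded cell $g'<g$ has $u_{g'}\ge u_g+5D$. So the same argument shows that its constraints have weight at least $1/2$ for as long as $u_g$ has remained nonnegative.

*Step 3: the queue.* In this step we consider the $m$ copies of (Q) in cell $g$, up to the end of its window. The *level* of a copy is $\log(w_i/\omega)$, which is nonnegative at the end of every step. A copy becomes *exposed*, and remains so, when a step first ends with its level at most $\ell$. No copy is exposed before the window. An unexposed copy satisfies
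$$v_i^{-q}=\frac n\theta\Big(\frac\omega{w_i}\Big)^{q/2}\le\frac n\theta\,q^{-8}.\tag{23}$$

Sum $|\rho_i|$ over the steps that start with copy $i$ unexposed. Before the window we have $v_i\ge1$, and within it we have (22) and (23). So Lemma 2.5 and (20) give
$$\sum|\rho_i|\le Cq^{-4}+Cn^{-1/3}=o(\ell).\tag{24}$$
By (6), the level of an unexposed copy can rise by only $o(\ell)$ in total.

Two copies $i,j$ have the same $\xi$. So in one step their level difference changes by
$$\log\frac{1+\zeta_i}{1+\zeta_j}=O(|\rho_i-\rho_j|).$$
Hence, at the end of any step, consecutive copies that were unexposed at its start have levels $2\ell+o(\ell)$ apart. Only the lowest of them can become exposed in that step. If it does, the next one has level at most $4\ell$ until it is exposed in turn.

The window has fewer than $m$ steps, so the copies do not run out. After the first exposure, every step of the window thus starts with an unexposed copy of level at most $4\ell$. Its level cannot become negative, so (6) and (24) give $\xi_i^2\le C\ell$. In each of these steps, therefore,
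$$|\log(y_g^+/y_g)|\le C\sqrt\ell.\tag{25}$$

*Step 4: a copy is exposed before $u_g$ reaches zero.* While $u_g\ge0$ we have $y_g=u_g+O(\eta)$, and $\eta=o(\kappa)$. Consider the first step that ends with $y_g\le\kappa$. Call it *critical* if it is a predictor, and otherwise call the next step critical.

Each step changes $y_g$ by a factor in $[c,C]$. So $y_g\ge c\kappa$ on the trajectory up to the end of the critical step, and by continuity $u_g>0$ there. At both ends of the critical step, $u_g\le y_g\le C\kappa$. Thus this step has $\delta\le C\kappa$, and both it and the preceding corrector belong to the window.

Suppose that no copy is exposed by the end of the critical step. Up to that time, (6) and (24) give $\sum\zeta_i^2\le C$ for each copy. By (19), each copy has $\bar x_i\le C\eta/(m\kappa)$, and $X_U\le C\eta$. The first equation of (18) now shows that the constraint (P) of cell $g$ satisfies, in each of these steps,
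$$|\zeta_P|\le\frac{C\eta}{m\kappa}\sum_{\rm copies}|\zeta_i|+C\eta.$$
Over the window up to and including the critical step, this gives $\sum\zeta_P^2\le C\eta^2/\kappa^2+Cm\eta^2=o(1)$. The steps before the window contribute $O(S_g)$ to $\sum\nu_P^2$. By (F), the constraint (P) has weight at least $1/2$ at the end of the critical step.

Let $I$ consist of the $m$ copies and all indices whose weight is at least $1/2$ at that time. Then $I$ contains the copies of $z\ge0$, the constraint (P) of cell $g$, and all constraints of loaded cells $g'<g$. Lemma 4.2(b) and (c) cover all remaining indices in the critical step. Since $|\xi_i\zeta_i|\le2\nu_i^2+\lambda^2$, we obtain from (16)
$$\sum_{i\notin I}|\xi_i\zeta_i|\le CR\kappa^2\sum_{j\ge0}\frac1{(1+j)^2}+C\frac mH(Hq)^2=o(1/q).$$

So Lemma 3.1 applies. The preceding corrector leaves the gap unchanged, so $\hat v=\sqrt{w/\theta}$ at the end of the critical step. By Lemma 2.4 and (22), that corrector has $\sigma\ge\beta/(q\alpha)\ge\beta nq^{-5}$. Hence
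$$\sum_{i\in I}\hat v_i^{-q}\ge cnq^{-5}.$$
But by (23) the unexposed copies contribute at most $Cmnq^{-8}$. The other indices of $I$ contribute at most $n(2\theta)^{q/2}\le n^{0.9}$. Both quantities are $o(nq^{-5})$, a contradiction.

*Step 5: counting.* After the first exposure, $u_g$ still has to cross $[-2,-1]$ within the window. By Lemma 4.1 and (25), this takes at least $cR/\sqrt\ell$ steps. Summing over the disjoint windows of the good cells gives
$$2K\ge\frac{cR}{DH\sqrt\ell}\ge c\sqrt n\,\frac{q^{1/12}}{(\log q)^{5/2}}.\qquad\square$$

## 5 Conclusions

For $1\le L\le c\sqrt n$, the worst-case complexity of the algorithm of Peng, Terlaky and Zhao is $\Theta(\sqrt{n\log n}\,L)$. This order is attained with their own step size and with all bounded Armijo steps. No rule for choosing bounded corrector steps brings it down to $O(\sqrt nL)$. These statements are asymptotic and make no prediction for problems of practical size.

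For the best rule with bounded steps, the exponent of $\log n$ lies between $1/12$ and $1/2$, and its value is open. Our lower bounds do not cover correctors of unbounded scaled length. Finally, Theorem 4.3 uses the fact that the predictor goes all the way to the boundary of the neighborhood, so it does not apply to a damped predictor.
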